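\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\poly}{poly}

\title{Local Preconditioners with Subquadratic Memory:\\ Polynomial-Time Smooth Convex Optimization in $\tilde O(d^{3/2})$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General-purpose methods that minimize a convex function in time polynomial in the dimension $d$ and in $\log(1/\eps)$ maintain a full-matrix description of the local geometry, and so use at least $d^2$ bits of memory. We show that this cost can be avoided for every convex function with a Lipschitz Hessian. If $\Gamma$ bounds the smoothness constants and $b=\log(2d\Gamma/\eps)$, our algorithm finds an $\eps$-minimizer in $\poly(d,b)$ time with $O(d^{3/2}b\log(db))$ bits, using only function values. It needs no self-concordance, and its dependence on smoothness and conditioning is polylogarithmic.

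The main step is a compression theorem for local preconditioners. Up to polynomial factors, the shape of a sublevel set can be recovered from the Hessians at $\tilde O(\sqrt d)$ well-chosen points together with $O(\sqrt d)$ test vectors. The algorithm stores these vectors and recomputes each entry of the preconditioner when it is needed.
\end{abstract}

\section{Introduction}

The best coordinate system for an optimization problem changes as the optimizer moves. Lu, Xia, Arora and Hazan \cite{LXAH} made this the goal of an adaptive gradient method, which should follow the best \emph{local} preconditioner along its trajectory. Their full-matrix algorithm keeps several $d\times d$ matrices. So do the classical methods that follow the local geometry of a fixed convex function, such as the ellipsoid method. Following this geometry is what lets the classical methods converge in $\poly(d,\log(1/\eps))$ steps, while gradient descent needs $\poly(1/\eps)$.

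Memory is the standard objection to full-matrix methods. The usual response is to restrict the preconditioner to a diagonal, factored or low-rank form, which gives up the guarantee on general problems. Some loss looks unavoidable, because an ill-conditioned ellipsoid takes $\Omega(d^2)$ bits to describe even approximately. Woodworth and Srebro \cite{WS} asked what can be achieved between the linear memory of gradient descent and the quadratic memory of cutting planes. To our knowledge, no algorithm with $d^{2-\Omega(1)}$ memory was known to have a polynomial rate, even for infinitely differentiable objectives.

In this paper we ask whether a method has to store a full-matrix preconditioner in order to use one. For smooth objectives it does not. The objective already contains the $d^2$ numbers, and it is enough to remember where to read them.

\subsection{Statement of our results}

Let $f$ be convex, and suppose that $f$, $\nabla f$ and $\nabla^2 f$ are $\Gamma$-Lipschitz. Put $b=\lceil\log_2(2d\Gamma/\eps)\rceil$. Our randomized algorithm ANCHOR minimizes $f$ over the unit ball to accuracy $\eps$ with
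\[
\poly(d,b)\ \text{ time and queries},\qquad O\big(d^{3/2}\,b\log(db)\big)\ \text{ bits of memory}
\]
(Theorem \ref{thm:main}). The memory bound includes all intermediate computation. The constant $\Gamma$ may be as large as $2^{d^{o(1)}}$, and $\eps$ as small as $2^{-d^{o(1)}}$, with polynomial time and $d^{3/2+o(1)}$ memory. Table \ref{tab} compares this with earlier methods.

The technical core is Theorem \ref{thm:compress}. It shows that a local preconditioner can be replaced, up to polynomial factors, by
\begin{equation}\label{eq:sketch}
\mathbf A=\mathbf U\mathbf U^\top+\sum_{j}\Big(\mathbf H_j-\mathbf H_j\mathbf P(I+\mathbf P^\top\mathbf H_j\mathbf P)^{-1}\mathbf P^\top\mathbf H_j\Big),
\qquad \mathbf H_j=\frac{\nabla^2F(y_j)}{h}.
\end{equation}
Here $F$ is $f$ plus a penalty for leaving the ball, and $h$ is a scalar. The sum runs over $\tilde O(\sqrt d)$ points $y_j$, which we call \emph{anchors}, and $\mathbf P,\mathbf U$ have $\lceil\sqrt d\rceil$ columns. The anchors are found with the help of the previous preconditioner, but \eqref{eq:sketch} does not refer to it. The previous preconditioner can therefore be erased, and the cost of reading an entry does not grow along the trajectory.

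The result has three limits. It uses a high-precision oracle that can be queried repeatedly, so it gives no regret bound and does not cover noisy gradients. It does not cover an arbitrary nonsmooth function given by a subgradient oracle. Finally, the polynomial has a very large degree.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Memory & Queries\\
\hline
Accelerated gradient descent \cite{Nes} & $d$ & $\poly(d)\sqrt{\Gamma/\eps}$\\
\hline
Ellipsoid and cutting planes \cite{GLS,Vai} & $d^2$ & $\poly(d,b)$\\
\hline
Recursive cutting planes \cite{BZJb}, $\sqrt d$ blocks & $d^{3/2}$ & $(db)^{O(\sqrt d)}$\\
\hline
ANCHOR (this paper) & $d^{3/2}$ & $\poly(d,b)$\\
\hline
\end{tabular}
\caption{Guarantees for the class above. Factors polynomial in $b$ are omitted from the memory column. The earlier methods do not need a Lipschitz Hessian.}
\label{tab}
\end{table}

\subsection{When does one point carry many directions?}

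Consider $f(x)=\tau\log\sum_{i=1}^d\cosh(\langle a_i,x-x^*\rangle/\tau)$ with a tiny $\tau$ and unknown, nearly dependent vectors $a_i$. This is a smoothed version of $\max_i|\langle a_i,x-x^*\rangle|$, and the right preconditioner is $\sum_i a_ia_i^\top$. At a typical point one term dominates. The gradient reveals a single $a_i$ and the Hessian is negligible, so storing typical points is no better than storing the matrix.

At a point where $k+1$ terms tie, the Hessian has $k$ large eigenvalues, and their eigenspace is spanned by differences of the tied vectors. Such a point costs $d$ numbers and identifies $k$ directions. The eigenvalues themselves reflect $\tau$ and say nothing about the size of the sublevel set. For a general function each direction may have its own wrong scale. We correct all these scales with $k$ test vectors that are shared by all anchors. The total is about $d/k+k$ vectors, which is smallest at $k=\sqrt d$. The proof shows that such points exist for every convex function, and that a $k$-dimensional minimization finds them.

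\subsection{Related Work}

\paragraph{Adaptive Preconditioning.}
Data-dependent preconditioners were introduced in \cite{DHS,MS}, and guarantees on every time interval were studied in \cite{LXAH}. Variants with less memory use factored or low-rank matrices \cite{GKS,Aga,Fei}. Lazy Newton methods reuse the Hessian at an earlier point \cite{DCJ}, with rates that are polynomial in the Lipschitz constant of the Hessian.

\paragraph{Memory in Convex Optimization.}
For Lipschitz objectives, Marsden, Sharan, Sidford and Valiant \cite{MSSV} proved that optimal query complexity requires superlinear memory. The requirement was raised to nearly quadratic memory in \cite{BZJa,CP}, and the tradeoffs were sharpened in \cite{MNS}. These lower bounds on the number of queries are polynomial in $d$. For feasibility problems with a separation oracle, Blanchard \cite{Bla} showed that deterministic algorithms with $d^{2-\Omega(1)}$ bits need a number of queries polynomial in $1/\eps$. The closest algorithmic result is that of Blanchard, Zhang and Jaillet \cite{BZJb}, who divide the memory of cutting planes by $p$ at the cost of raising the query count to the power $p$. Lower bounds for samples that cannot be revisited appear in \cite{SSV}.

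\paragraph{Techniques.}
Solving linear systems in polynomial time and nearly linear space is known \cite{LNY}. We include a short proof based on Le Verrier's method \cite{Csa} and Chinese remaindering. The random tilt that produces an anchor follows Minty's parametrization of monotone maps \cite{Min} and the Alexandrov--Bakelman--Pucci argument. The summands in \eqref{eq:sketch} are parallel sums \cite{AD}. We also use a randomized range finder \cite{HMT}, Polyak's switching subgradient method \cite{Pol}, and the idea of repeatedly rounding a shrinking body, as in \cite{BV}. What is new is the representation \eqref{eq:sketch} and its construction in small memory.

\section{Setting and Preliminaries}

\paragraph{Convex optimization with bounded memory.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B$ for the unit ball, and $\|u\|_H^2=u^\top Hu$. The input consists of $d$, $\Gamma\ge1$, $\eps\in(0,1]$ and an oracle for $f$.

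\begin{assumption}\label{as1}
The function $f:\R^d\to\R$ is convex and twice differentiable, $|f(0)|\le\Gamma$, and $f,\nabla f,\nabla^2f$ are $\Gamma$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
Given a rational point $x$ and an integer $p$, the oracle returns $f(x)$ to within $2^{-p}$. Identical queries receive identical answers.
\end{assumption}

We use only $p=O(b)$ and points with $O(b)$ bits per coordinate. Put $n=db$, so that $\log n=O(b)$. By adding dummy variables we may assume that $d$ exceeds any given absolute constant. We minimize
\[
F(x)=f(x)+\frac{4\Gamma^3}{\eps^2}\,(\|x\|-1)_+^3,\qquad F^*=\min F,\qquad K_\ell=\{x:F(x)\le\ell\}.
\]

\paragraph{Local preconditioners.}
A pair $(c,T)$, with $c\in\R^d$ and $T$ invertible, is an \emph{$R$-frame} for a convex body $K$ if
\[
c+TB\subseteq K\subseteq c+R\,TB.
\]
A frame for the current sublevel set is our notion of a local preconditioner. Put $R_0=n^7$, and call $\ell$ \emph{admissible} if $F^*+\eps/(4R_0)\le\ell\le f(0)+\Gamma$. Since $F\ge f(0)+2\Gamma$ on the sphere of radius 2, an admissible $K_\ell$ lies in $2B$. It also contains a ball of radius $2^{-O(b)}$ around a minimizer.

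For $H\succeq0$ and a matrix $P$ with $d$ rows, define
\[
\trim(H,P)=H-HP(I+P^\top HP)^{-1}P^\top H .
\]
In particular $\trim(H,I)=I-(I+H)^{-1}$. Direct computation gives
\begin{align}
u^\top\trim(H,P)\,u&=\min_s\big\{\|u+Ps\|_H^2+\|s\|^2\big\},\label{eq:var}\\
T^\top\trim(H,TP)\,T&=\trim(T^\top HT,P).\label{eq:inv}
\end{align}

\paragraph{Matrices that are not stored.}
A matrix of size at most $d\times d$ and norm $2^{O(b)}$ is \emph{readable} from some stored data if, for every constant $C$, a deterministic routine computes any requested entry to within $2^{-Cb}$. The routine may use the data and the oracle, $\poly(n)$ time, and $O(n)$ bits of scratch space. By finite differences, the Hessian of $F$ at a stored point is readable. Sums and products of readable matrices are readable.

\begin{lemma}\label{lem:la}
If $M$ is readable and $\|M^{-1}\|\le2^{O(b)}$, then $M^{-1}$ is readable. If also $M\succ0$, there are readable matrices $T$ and $L$ with $T^\top MT=I$ and $LL^\top=M$.
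\end{lemma}

Each nested use of these operations multiplies the running time by $\poly(n)$, so we can afford only a constant depth of nesting.

\section{A Subquadratic-Memory Algorithm}

We first show how to replace a readable frame by one that is readable directly from few vectors. The parameters are
\begin{gather*}
k=\lceil\sqrt d\rceil,\quad \delta=n^{-12},\quad \gamma=\frac{\delta}{d^3},\quad
\alpha=\frac{32d^{3/2}R_0^3}{\delta},\quad \lambda=\frac1{2\alpha},\quad \eta=\frac{\gamma^2}{32\alpha^2},\\
J=\Big\lceil\frac dk\log_2\frac{2n}\eta\Big\rceil,\qquad r=\frac1{2\sqrt d},\qquad a_-=\frac{\gamma^2\eta}{9},\qquad a_+=\frac{6J\alpha}{\gamma^2}.
\end{gather*}
Note that $J=O(\sqrt d\log n)$ and $J\le n$. A \emph{test matrix} is a $d\times k$ matrix with independent entries uniform on $[-1/d,1/d]$. Its norm is at most 1.

\begin{definition}
A \emph{sketch} consists of a scalar $h>0$, at most $J$ anchors $y_j\in\R^d$, and matrices $\mathbf P,\mathbf U\in\R^{d\times k}$. Its matrix is $\mathbf A=\mathbf U\mathbf U^\top+\sum_j\trim(\nabla^2F(y_j)/h,\mathbf P)$, as in \eqref{eq:sketch}.
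\end{definition}

By Lemma \ref{lem:la}, $\mathbf A$ is readable from the sketch alone. Algorithm \ref{alg:compress} builds a sketch greedily. It finds $k$ directions in which the anchors chosen so far have little curvature, and minimizes a randomly tilted objective along them. It keeps the minimizer and forgets the directions.

\begin{algorithm}[ht]
\caption{Compressing a frame}\label{alg:compress}
\begin{algorithmic}[1]
\STATE Input: a level $\ell$ and an $R_0$-frame $(c,T)$ for $K_\ell$, with $T$ readable.
\STATE Let $h=\ell-F(c)$, $G(z)=(F(c+Tz)-F(c))/h$ and $A_0=0$.
\FOR{$j=1,\dots,J$}
\STATE Draw a test matrix $U_j$ and compute $Y=\eta(A_{j-1}+\eta I)^{-1}U_j$.
\STATE If $\sigma_{\min}(Y)<\gamma/4$, let $A_j=A_{j-1}$ and go to the next $j$.
\STATE Orthonormalize the columns of $Y$ to get $Q\in\R^{d\times k}$.
\STATE Draw $x\in[-r,r]^d$ and $w\in[-r/R_0,r/R_0]^k$ uniformly.
\STATE Find the minimizer $t\in\R^k$ of $G(x+Qt)-\langle w,t\rangle+\frac\lambda2\|t\|^2$.
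\STATE Store $y_j=c+T(x+Qt)$. Erase $U_j,Y,Q$.
\STATE Define, without storing them, $H_j=T^\top\nabla^2F(y_j)T/h$ and $A_j=A_{j-1}+\trim(H_j,I)$.
\ENDFOR
\STATE Draw test matrices $P,U$. Output $h$, the anchors, $\mathbf P=TP$ and $\mathbf U=T^{-\top}U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Compression]\label{thm:compress}
Under Assumptions \ref{as1} and \ref{as2}, let $\ell$ be admissible and $h\ge\eps/(2R_0)$. Algorithm \ref{alg:compress} uses $\poly(n)$ time and $O(d^{3/2}b\log n)$ bits besides its input. With probability at least $1-4n\delta$, the matrix of its sketch satisfies
\[
a_-I\preceq T^\top\mathbf A\,T\preceq a_+I .
\]
\end{theorem}

\begin{remark}
There is no conflict with the $\Omega(d^2)$ bits needed to describe an ellipsoid, because a sketch determines $\mathbf A$ only together with the oracle. The bounds $a_\pm$ come from convexity. The Lipschitz constant of the Hessian only sets the precision with which anchors are stored and Hessians are read.
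\end{remark}

\subsection{Polynomial-Time Optimization with Local Preconditioners}

Compression loses a polynomial factor, and these losses must not multiply. The next lemma repairs the loss at constant depth.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\ell$ be admissible, and let a readable $R$-frame for $K_\ell$ be given, with $R\le n^{128}$. In $\poly(n)$ time, and storing $O(n)$ further bits, one obtains with probability at least $1-\delta$ a readable $(16d^{5/2}\sqrt R)$-frame for $K_\ell$.
\end{lemma}

\begin{algorithm}[ht]
\caption{ANCHOR}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\ell=f(0)+\Gamma$ and $(c,T)=(0,I)$.
\LOOP
\STATE Apply Lemma \ref{lem:refine} seven times, starting from $R=n^{128}$. Call the result $(c,T)$.
\STATE Let $h=\ell-F(c)$. If $h<\eps/(2R_0)$, output $c/\max\{1,\|c\|\}$ and stop.
\STATE Run Algorithm \ref{alg:compress}. Erase everything except $\ell$, $c$ and the new sketch.
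\STATE Let $T$ be the readable matrix with $T^\top\mathbf AT=(a_-/4)I$ from Lemma \ref{lem:la}.
\STATE Replace $\ell$ by $\ell-h/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions \ref{as1} and \ref{as2}, Algorithm \ref{alg:main} uses $\poly(d,b)$ bit operations and oracle calls, and $O(d^{3/2}b\log(db))$ bits of memory. With probability at least $0.99$ it outputs $\hat x\in B$ with
\[
f(\hat x)\le\min_{x\in B}f(x)+\eps .
\]
\end{theorem}

\paragraph{Nonsmooth objectives.}
Since $\Gamma$ enters only through $b$, the theorem applies to a nonsmooth function whenever a smoothing of it can be evaluated accurately.

\begin{corollary}\label{cor}
Let $f=\max_{i\le m}f_i$, where $m\ge2$ and each $f_i$ satisfies Assumptions \ref{as1} and \ref{as2}. Put $b'=b+\log m$. With probability at least $0.99$, an $\eps$-minimizer of $f$ over $B$ can be found in $\poly(d,b,m)$ time with $O(d^{3/2}b'\log(db'))$ bits.
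\end{corollary}

\begin{remark}
Convolving a 1-Lipschitz convex function with a Gaussian of width $s\le1$ changes it by at most $s\sqrt d$, and gives smoothness constants $O(s^{-2})$. So a superpolynomial lower bound for the Lipschitz class with $d^{3/2+\Omega(1)}$ memory, at accuracy $2^{-d^{o(1)}}$, would have to use instances that become easy after smoothing at scale $2^{-d^{o(1)}}$. This does not settle the Lipschitz class, because sampling evaluates the convolution only to inverse-polynomial accuracy.
\end{remark}

\section{Conclusion}

We showed that a full-matrix local preconditioner for a smooth convex function can be kept as $\tilde O(\sqrt d)$ vectors and updated in polynomial time. As a result, quadratic memory is not necessary for a polynomial rate on this class. It remains open whether the exponent $3/2$ can be lowered to 1 in polynomial time, and whether the assumption on the Hessian can be removed.

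\begin{thebibliography}{99}
\small
\bibitem{Aga} N. Agarwal, B. Bullins, X. Chen, E. Hazan, K. Singh, C. Zhang, Y. Zhang. Efficient full-matrix adaptive regularization. ICML 2019.
\bibitem{AD} W. Anderson, R. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.
\bibitem{BV} D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
\bibitem{Bla} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS 2024.
\bibitem{BZJa} M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. COLT 2023.
\bibitem{BZJb} M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. NeurIPS 2023.
\bibitem{CP} X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS 2023.
\bibitem{Csa} L. Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput., 1976.
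\bibitem{DCJ} N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML 2023.
\bibitem{DHS} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
\bibitem{Fei} V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: memory-efficient adaptive regularization with frequent directions. NeurIPS 2023.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
\bibitem{GKS} V. Gupta, T. Koren, Y. Singer. Shampoo: preconditioned stochastic tensor optimization. ICML 2018.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
\bibitem{LNY} Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. Preprint, 2025.
\bibitem{LXAH} Z. Lu, W. Xia, S. Arora, E. Hazan. Adaptive gradient methods with local guarantees. arXiv:2203.01400, 2022.
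\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT 2022.
\bibitem{MS} H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT 2010.
\bibitem{MNS} M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{Min} G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
\bibitem{Nes} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.
\bibitem{Pol} B. Polyak. A general method of solving extremum problems. Soviet Math. Dokl., 1967.
\bibitem{SSV} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.
\bibitem{Vai} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Programming, 1996.
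\bibitem{WS} B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT 2019.
\end{thebibliography}

\appendix
\section{Appendix}

Sections \ref{sec:compress}--\ref{sec:main} argue with exact arithmetic and continuous random variables. Section \ref{sec:prec} shows that $O(b)$ bits per number suffice.

\subsection{Proof of Theorem \ref{thm:compress}}\label{sec:compress}

The first lemma says that an anchor has curvature in all $k$ chosen directions, and excessive curvature in at most $k$ directions.

\begin{lemma}\label{lem:anchor}
Fix $Q\in\R^{d\times k}$ with orthonormal columns. Let $x,w,t$ be as in lines 7--8 of Algorithm \ref{alg:compress}, and let $H=\nabla^2G(x+Qt)$. With probability at least $1-\delta$,
\begin{enumerate}
\item[(i)] $H$ has at most $k$ eigenvalues larger than $\alpha$;
\item[(ii)] $Q^\top\trim(H,I)\,Q\succeq I/(5\alpha^2)$.
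\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_0$. The function $G$ is convex with $G(0)=0$. By the definition of a frame, $G\le1$ on $B$ and $G(z)\ge1$ for $\|z\|\ge R$. The first bound gives $\|\nabla G(0)\|\le1$, so $G(z)\ge-\|z\|$. The second gives $G(z)\ge\|z\|/R$ for $\|z\|\ge R$. Together,
\[
G(z)\ge\|z\|/R-R-1\qquad\text{for all }z.
\]
Let $t(x,w)$ and $\phi_w(x)$ be the minimizer and the minimum value in line 8. For $\|x\|\le1$ and $\|w\|\le1/(2R)$, the objective is at most 1 at $t=0$ and at least $\|t\|/(2R)-3R$ everywhere. Hence
\[
-3R\le\phi_w(x)\le1,\qquad\|t(x,w)\|\le8R^2 .
\]
The function $\phi_w$ is convex, being a partial minimum of a jointly convex function. It varies by at most $4R$ on $B$, so $\|\nabla\phi_w\|\le8R$ on $B/2$. The two cubes in line 7 lie in $B/2$ and in the ball of radius $1/(2R)$, respectively.

The optimality condition is $Q^\top\nabla G(x+Qt)+\lambda t=w$. Put $M=Q^\top HQ$. By the implicit function theorem $t(x,w)$ is continuously differentiable, and $\nabla\phi_w(x)=\nabla G(x+Qt)$. Differentiating gives
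\[
\frac{\partial t}{\partial w}=(M+\lambda I)^{-1},\qquad
S:=\nabla^2\phi_w(x)=H-HQ(M+\lambda I)^{-1}Q^\top H .
\]
If a function is bounded in absolute value by $\beta$ on an interval of length $2a$, the average of its derivative there is at most $\beta/a$. Applying this to each diagonal entry,
\[
\E\tr S\le d\cdot\frac{8R}{r}=16d^{3/2}R,\qquad
\E\tr(M+\lambda I)^{-1}\le k\cdot\frac{8R^2}{r/R}\le16d^{3/2}R^3 .
\]
Both matrices are positive semidefinite. By Markov's inequality, both traces are at most $\alpha$ with probability at least $1-\delta$. Assume this event.

We have $S\preceq\alpha I$, and $H-S$ has rank at most $k$. This proves (i). Next, $M\succeq(1/\alpha-\lambda)I=\lambda I$, so
\[
Q^\top SQ=\lambda M(M+\lambda I)^{-1}\succeq\frac\lambda2I=\frac{I}{4\alpha}.
\]
Since $0\preceq S\preceq H$, \eqref{eq:var} gives $\trim(H,I)\succeq\trim(S,I)=S(I+S)^{-1}\succeq S/(1+\alpha)$. This proves (ii).
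\end{proof}

The second lemma is a standard bound on the least singular value.

\begin{lemma}\label{lem:test}
Fix $V\in\R^{d\times k}$ with orthonormal columns. A test matrix $U$ satisfies $\sigma_{\min}(V^\top U)\ge\gamma$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
If $\sigma_{\min}(V^\top U)<\gamma$, some column $V^\top u_i$ is within $\gamma\sqrt k$ of the span of the others. Condition on the other columns, and let $\nu\in\R^k$ be a unit vector orthogonal to them. The unit vector $V\nu$ has a coordinate of size at least $d^{-1/2}$, so $\langle V\nu,u_i\rangle$ has density at most $d^{3/2}/2$. A union bound over $i$ gives probability at most $k^{3/2}d^{3/2}\gamma\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compress}]
We apply the two lemmas at most $3J+1\le4n$ times. Each application is conditional on the past and uses fresh randomness. Assume that all of them succeed. Note that $H_j$ is the Hessian of $G$ at the $j$th anchor.

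\emph{Step 1: $A_J$ has fewer than $k$ eigenvalues in $[0,\eta]$.}
Suppose otherwise. The matrices $A_j$ increase with $j$, so each $A_{j-1}$ has $k$ such eigenvalues. Let $V$ hold $k$ corresponding orthonormal eigenvectors, and put $Z=\eta(A_{j-1}+\eta I)^{-1}$. Then $Z\preceq I$, and the eigenvalues of $Z$ on these vectors are at least $1/2$. By Lemma \ref{lem:test}, for all $s\in\R^k$,
\[
\|Ys\|\ge\|V^\top ZU_js\|\ge\frac\gamma2\|s\|,\qquad
\|Ys\|^2_{A_{j-1}+\eta I}=\eta\,\|U_js\|_Z^2\le\eta\|s\|^2 .
\]
So step $j$ is not skipped, and by Lemma \ref{lem:anchor}(ii),
\[
Q^\top(A_{j-1}+\eta I)Q\preceq\frac{4\eta}{\gamma^2}I=\frac{I}{8\alpha^2}\preceq Q^\top\trim(H_j,I)\,Q .
\]
Thus the quadratic form of $A_j+\eta I$ is at least that of $A_{j-1}+\eta I$ everywhere, and at least twice as large on a $k$-dimensional subspace. By the Courant--Fischer theorem, its determinant is at least $2^k$ times as large. Since $A_J\preceq JI$, we get
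\[
2^{Jk}\le(1+J/\eta)^d<(2n/\eta)^d,
\]
which contradicts the choice of $J$.

By \eqref{eq:inv}, the matrix to be bounded is
\[
A:=T^\top\mathbf AT=UU^\top+\sum_j\trim(H_j,P).
\]

\emph{Step 2: the upper bound.}
Let $V$ hold the top $k$ eigenvectors of $H_j$. The matrix $P$ is drawn after all anchors, so Lemma \ref{lem:test} gives $\sigma_{\min}(V^\top P)\ge\gamma$. For a unit vector $u$, choose $s$ with $V^\top(u+Ps)=0$ and $\|s\|\le1/\gamma$. By \eqref{eq:var} and Lemma \ref{lem:anchor}(i),
\[
u^\top\trim(H_j,P)\,u\le\alpha(1+1/\gamma)^2+1/\gamma^2\le5\alpha/\gamma^2 .
\]
Summing over $j$ and using $\|U\|\le1$ gives $A\preceq a_+I$.

\emph{Step 3: the lower bound.}
Since $\|Ps\|\le\|s\|$, \eqref{eq:var} gives $\trim(H_j,P)\succeq\trim(H_j,I)$. Hence $A\succeq A_J+UU^\top$. Let $V$ hold the bottom $k$ eigenvectors of $A_J$. Write $u=u_1+u_2$, with $u_1$ in their span and $u_2$ orthogonal to it. Step 1 gives $\|u_2\|\le\|u\|_A/\sqrt\eta$. By Lemma \ref{lem:test},
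\[
\gamma\|u_1\|\le\|U^\top u_1\|\le\|U^\top u\|+\|u_2\|\le\|u\|_A+\|u_2\| .
\]
Therefore $\|u\|\le3\|u\|_A/(\gamma\sqrt\eta)$, that is, $A\succeq a_-I$.

\emph{Step 4: resources.}
The matrices $H_j$, $A_j$ and $(A_j+\eta I)^{-1}$ are readable from $T$ and the anchors. The depth of nesting does not depend on $j$, because $A_j$ is a plain sum over anchors. Line 8 is a strongly convex problem in dimension $k$, and the ellipsoid method solves it in $\poly(n)$ time with $O(k^2)$ stored numbers. In total we store $O((J+k)d)=O(d^{3/2}\log n)$ numbers and use $O(n)$ bits of scratch space.
\end{proof}

\subsection{Proof of Lemma \ref{lem:refine}}

\begin{proof}
Work in the coordinates of the given frame, so that $B\subseteq K\subseteq RB$. Put $\rho=\sqrt R$ and $D=K-K$, and let $\Pi$ be the Euclidean projection onto $D$. Let $x_j$ be the average of $\Pi(g)$ over the face $g_j=\rho$ of the cube $[-\rho,\rho]^d$, and let $X$ have columns $x_j$.

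\emph{Step 1: properties of $X$.}
The map $\Pi$ is odd and 1-Lipschitz. It is the gradient of $\frac12\|g\|^2-\frac12\operatorname{dist}(g,D)^2$, so its Jacobian is symmetric almost everywhere. Integrating along each coordinate shows that $X/\rho$ is the average of this Jacobian over the cube. Hence $X$ is symmetric.

For $u\in D=-D$ and $g$ in the cube,
\[
|\langle g-\Pi g,u\rangle|\le\langle g-\Pi g,\Pi g\rangle\le\|g\|^2\le d\rho^2 .
\]
Averaging over the $j$th face gives $|\langle\rho e_j-x_j,u\rangle|\le d\rho^2$. By the symmetry of $X$,
\begin{equation}\label{eq:X}
\|u-Xu/\rho\|\le d^{3/2}\rho\qquad\text{for all }u\in D.
\end{equation}

\emph{Step 2: the new frame.}
Suppose we have $p_j,q_j\in K$ with $\|p_j-q_j-x_j\|\le1$. Let $\hat X$ have columns $p_j-q_j$, and define
\[
c'=\frac1{4d}\sum_j(p_j+q_j),\qquad
\mathcal E=\{\hat Xs+v:\|s\|^2+\|v\|^2\le1\}.
\]
Then $\mathcal E=LB$ for any $L$ with $LL^\top=I+\hat X\hat X^\top$. For $s,v$ as in this definition,
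\[
c'+\frac{\hat Xs+v}{4d}
=\frac12\cdot\frac1d\sum_j\Big(\frac{1+s_j}2p_j+\frac{1-s_j}2q_j\Big)+\frac12\cdot\frac v{2d}\ \in K .
\]
In particular $c'\in K$, so $K\subseteq c'+D$. Write $u\in D$ as $\hat X(u/\rho)+v$. We have $\|u/\rho\|\le2\rho$ and $\|\hat X-X\|\le\sqrt d$, so \eqref{eq:X} gives $\|v\|\le3d^{3/2}\rho$. Thus $D\subseteq4d^{3/2}\rho\,\mathcal E$, and $(c',L/(4d))$ is a $(16d^{5/2}\rho)$-frame.

\emph{Step 3: computing one projection.}
To approximate $\Pi g$ we minimize $\|p-q-g\|$ over $z=(p,q)\in K\times K$. Let $z^*$ be a minimizer and $\tau=1/(200dR^2)$. The ball of radius $\tau$ around $z^\circ=(1-\tau)z^*$ lies in $K\times K$, and all its points are within $4\tau R$ of optimal.

Start at $z=0$ and repeat $z\leftarrow z-\tau\nu$. If $p$ or $q$ lies outside $K$, then $\nu$ is the normalized gradient of $F$ with respect to that variable. Otherwise $\nu$ is the normalized gradient of the objective. Unless $z$ is feasible and within $4\tau R$ of optimal, $\nu$ separates $z$ from the ball. In that case $\langle\nu,z-z^\circ\rangle\ge\tau$, and $\|z-z^\circ\|^2$ drops by at least $\tau^2$. So the best feasible point among the first $2R^2/\tau^2+1$ iterates is within $4\tau R$ of optimal. It satisfies
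\[
\|p-q-\Pi g\|^2\le\|p-q-g\|^2-\|\Pi g-g\|^2\le8\tau R\|g\|+16\tau^2R^2\le1/9 .
\]
This routine is deterministic and stores $O(1)$ vectors.

\emph{Step 4: averaging from a short seed.}
Choose a prime $\pi\ge9d^2R/\delta$ of size $\poly(n)$. Identify $\mathbb F_\pi^d$ with the centers of the $\pi^d$ equal subcubes of the cube. Store two uniform vectors $\xi,\zeta\in\mathbb F_\pi^d$. The points $\xi+i\zeta$, $i\in\mathbb F_\pi$, are uniform and pairwise independent.

To obtain $(p_j,q_j)$, set the $j$th coordinate of each of these points to $\rho$, run Step 3, and average the results. The approximate projections contribute an error of at most $1/3$. The grid contributes at most $\rho\sqrt d/\pi\le1/3$. By Chebyshev's inequality, the sampling error exceeds $1/3$ with probability at most $9dR/\pi\le\delta/d$. So the hypothesis of Step 2 holds with probability at least $1-\delta$.

The matrix $\hat X$ is readable from the seed and the old frame, and so is $L$, by Lemma \ref{lem:la}. We store the seed and the new center, and compose with the old frame to return to the original coordinates.
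\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
Assume first that every call to Lemma \ref{lem:refine} and Algorithm \ref{alg:compress} succeeds. We claim that at the start of each iteration $\ell$ is admissible and $(c,T)$ is an $n^{128}$-frame for $K_\ell$. Initially $B\subseteq K_\ell\subseteq2B$, so the claim holds.

One refinement replaces $R/(256d^5)$ by its square root. After seven refinements the ratio is at most $256d^5n\le R_0/2$. Let $(c,T)$ be this frame. The gradient of $z\mapsto F(c+Tz)$ at 0 has norm at most $h$, and $F$ has a minimizer in $c+R_0TB$. Therefore
\begin{equation}\label{eq:gap}
F(c)-F^*\le R_0h,\qquad h\le\ell-F^*\le2R_0h .
\end{equation}

Suppose the algorithm does not stop, and let $T'$ be the matrix in line 6. Theorem \ref{thm:compress} gives
\[
T'B\subseteq\tfrac12TB,\qquad TB\subseteq2\sqrt{a_+/a_-}\;T'B .
\]
By convexity, $c+\frac12TB\subseteq K_{\ell-h/2}\subseteq K_\ell$. Hence $(c,T')$ is a $2R_0\sqrt{a_+/a_-}$-frame for $K_{\ell-h/2}$. From $\alpha\le n^{35}$ and $\gamma\ge n^{-15}$ we get $a_+\le n^{67}$ and $a_-\ge n^{-132}$, so this ratio is at most $n^{108}$. Also $\ell-h/2-F^*\ge h/2\ge\eps/(4R_0)$, so the new level is admissible. This proves the claim.

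The gap $\ell-F^*$ starts at no more than $3\Gamma$. By \eqref{eq:gap}, each iteration multiplies it by at most $1-1/(4R_0)$, and the algorithm has stopped once it is below $\eps/(2R_0)$. So there are $O(R_0b)\le n^9$ iterations. The total failure probability is at most $n^9(4n+7)\delta\le0.01$.

When the algorithm stops, \eqref{eq:gap} gives $F(c)\le F^*+\eps/2$, and $F^*\le\min_Bf$. With $s=(\|c\|-1)_+$,
\[
f(\hat x)\le F(c)+\Gamma s-4\Gamma^3s^3/\eps^2\le F(c)+\eps/2\le\min_Bf+\eps .
\]

At any time the memory holds at most two sketches, seven seeds and centers, and the workspace of Algorithm \ref{alg:compress}. Every matrix in use is obtained from these data by a bounded number of nested routines, and this bound is the same in every iteration. The bounds on time and memory follow. We enforce them on the failure event by aborting when they are exceeded.
\end{proof}

\subsection{Proof of Lemma \ref{lem:la}}

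\begin{proof}
Read all entries at one fixed precision of $O(b)$ bits. The routine is deterministic, so this defines a single rational matrix. Its inverse is within $2^{-Cb}$ of $M^{-1}$ if the precision is high enough. By Cramer's rule it suffices to compute, to relative error $2^{-O(b)}$, the determinant $\Delta$ of an integer matrix $N$ of order at most $d$ with $O(b)$-bit entries.

For a prime $p>d$, compute $\tr N^j\bmod p$ for $j\le d$ by applying $N$ repeatedly to one basis vector at a time. Newton's identities then give $\Delta\bmod p$. This stores $O(d)$ residues.

By Hadamard's inequality, the product $W$ of the first $O(db)$ primes $p_i>d$ is at least $16|\Delta|$. These primes are at most $\poly(n)$ and can be generated when needed. Put $a_i=\Delta\,(W/p_i)^{-1}\bmod p_i$. By the Chinese remainder theorem,
\[
\theta_s:=\frac{2^s\Delta}W\equiv\sum_i\frac{2^sa_i\bmod p_i}{p_i}\pmod1 .
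\]
A running sum of $O(b)$ bits evaluates the right side to within $2^{-O(b)}$. Increase $s$ from 0 until the computed value is at distance at least $1/8$ from the integers. Since $|\theta_0|\le1/16$ and $\theta_s$ doubles at each step, at that moment $1/9\le|\theta_s|\le1/3$. We then know $\theta_s$, and hence $\Delta$, to the required relative error. If this does not happen by $s=\lceil\log_2W\rceil$, then $\Delta=0$. The time is $\poly(n)$ and the scratch space is $O(d\log n+b)=O(n)$ bits.

For $M\succ0$, let $M_i$ be the leading $i\times i$ block. Let the $i$th column of $T$ be $M_i^{-1}e_i/\sqrt{(M_i^{-1})_{ii}}$, padded with zeros. Then $T^\top MT=I$, and $L=MT$ satisfies $LL^\top=M$.
\end{proof}

\subsection{Finite Precision}\label{sec:prec}

Let $\kappa=2^{-Cb}$ be the working accuracy, with $C$ a large absolute constant. Call an error \emph{negligible} if it is at most $2^{O(b)}\kappa$, where the hidden constant does not depend on $C$.

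\paragraph{Conditioning.}
All queries lie in a ball of radius $\poly(n)$, on which $F,\nabla F,\nabla^2F$ are $2^{O(b)}$-Lipschitz. Admissibility gives $\|T\|,\|T^{-1}\|\le2^{O(b)}$ for every frame in use, with the same constant in every iteration. The other matrices that we invert or factor are $I+H_j$, $A_j+\eta I$, $Y^\top Y$ in steps that are not skipped, $I+\mathbf P^\top\mathbf H_j\mathbf P$, $\mathbf A$ and $I+\hat X\hat X^\top$. All have eigenvalues between $2^{-O(b)}$ and $2^{O(b)}$. So each matrix operation amplifies errors by at most $2^{O(b)}$. The depth of nesting is constant, and therefore words of $O(b)$ bits suffice.

\paragraph{Frames.}
Whenever a new frame is formed, we multiply its matrix by $1-1/n$, round it and its center to accuracy $\kappa$, and take this rational pair as the definition of the frame. It is then exactly a frame, with a ratio larger by a factor $1+O(1/n)$. The bounds $R_0/2$ and $n^{108}$ in Section \ref{sec:main} leave room for this. The same shrinking absorbs the rounding of $\ell$. Each step thus starts from an exact frame, and errors do not accumulate.

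\paragraph{Compression.}
Regard each random number as the rounding of a continuous one, and define $H_j$ and $A_j$ by the exact Hessians at the \emph{stored} anchors. Given the earlier stored anchors, compare step $j$ with its exact version. The test in line 5 is needed only up to a factor of $3/2$. When it passes, $\sigma_{\min}(Y)\ge\gamma/6$, so the error in $Q$ is negligible.

The objective in line 8 is $\lambda$-strongly convex, so a negligible change in $Q,x,w$ moves its minimizer negligibly. The ellipsoid method finds the minimizer to accuracy $\kappa$ in $O(k^2b)$ steps. Each step multiplies the longest axis by at most $1+O(1/k^2)$. We may stop, returning the best point seen, once the ellipsoid is too thin to contain a ball of radius $2^{-O(b)}$ around the minimizer. So all axes stay within $2^{\pm O(b)}$, and $O(b)$ bits per entry suffice.

Since the Hessian is Lipschitz, the stored anchor satisfies Lemma \ref{lem:anchor} up to a negligible error. Rounding $h,\mathbf P,\mathbf U$ changes $T^\top\mathbf AT$ negligibly. Steps 1--3 in Section \ref{sec:compress} each have a constant factor to spare, so their conclusions are unchanged.

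\paragraph{Refinement.}
Declare a point feasible only if its computed value is at most $\ell-\kappa$. Accepted points lie in $K_\ell$, and rejected points lie outside $K_{\ell-2\kappa}$. By convexity and admissibility, these two sets are at negligible Hausdorff distance, and $\|\nabla F\|\ge2^{-O(b)}$ at rejected points. So the normalized gradient has negligible error, and the inequality $\langle\nu,z-z^\circ\rangle\ge\tau$ holds up to a negligible term. We stop early at a feasible point whose objective is below $\tau$, so the other normalization is also stable. Doubling the number of steps preserves the guarantee. The matrix $\hat X$ is by definition the output of this deterministic routine, so it is the same at every reading.

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Put $\tau=\eps/(2\ln m)$ and $f_\tau=\tau\ln\sum_i\exp(f_i/\tau)$. This function is convex and satisfies $f\le f_\tau\le f+\eps/2$. Differentiating shows that it satisfies Assumption \ref{as1} with constant $\poly(\Gamma/\tau)$. It can be evaluated deterministically with $O(b')$-bit numbers in two passes over $i$, the first to find the maximum and the second to form the sum. Apply Theorem \ref{thm:main} to $f_\tau$ with accuracy $\eps/2$.
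\end{proof}

\end{document}
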